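# How Much Do Failures Stabilize Cooperative Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent agent failures can give a cooperative game a non-empty core. We determine the worst-case size of this effect. For every vector of positive survival probabilities, the largest relative cost of stability over superadditive base games is $\Theta(\sqrt m)$. Here $m$ is the largest number such that the agents can be split into $m$ groups, each failing entirely with probability at most $1/m$. Without failures this is the known $\sqrt n$ law, and with any fixed survival probability in $(0,1)$ it becomes $\sqrt{n/\log n}$. We also characterize the games that some positive survival probabilities make totally balanced, and the monotone simple games to which they give a non-empty core. Finally, we consider large games with a fixed number of agent types and bounded teams. For generic type proportions, and under an algebraic condition on the efficient teams, logarithmically many expected failures make the core non-empty, and we find the sharp constant.

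## 1 Introduction

Suppose that $n$ contractors are negotiating a joint venture. Any group of them can earn some profit, and two disjoint groups never lose by merging. Each contractor may turn out to be unavailable when the work starts, so the contract has to divide an expected profit. A group that is offered less than it expects to earn alone will leave. Is there a contract that keeps everybody? If not, how large a subsidy is needed? How do the answers depend on who is likely to fail?

This situation is captured by the *reliability extension* of a cooperative game, introduced by Bachrach, Meir, Feldman and Tennenholtz [4]. They gave a five-link network whose core is empty when links are reliable and non-empty when links may fail. They asked which base games and survival probabilities lead to a non-empty core, and raised the *cost of stability* of such games as a further subject. For superadditive games without failures, a budget of $\sqrt n$ times the total profit always suffices, and this is asymptotically tight [2]. It is also known that failures preserve approximate total balancedness [3]. Neither result determines how much stability failures create.

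**Our contribution** Our main result (Theorem 1) gives the worst-case cost of stability of superadditive games, up to an absolute constant, for *every* vector of positive survival probabilities. The square-root law survives, but the number of agents is replaced by the number of reliable groups that they can form. The gain comes from a new way of packing overlapping coalitions, in which the members that a coalition loses to others are disguised as failures.

We then turn to exact stability. A single obstruction determines whether failures can make a game totally balanced (Theorem 2). A monotone simple game can be given a non-empty core unless it is a parallel composition (Theorem 3). For general superadditive games, nearly all agents may have to fail before the core appears. In a class of large games with few agent types, $\Theta(\log n)$ expected failures are enough, with a sharp threshold (Theorem 4).

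Section 2 fixes notation, Section 3 proves the main result, and Section 4 studies the core. Section 5 discusses related work and open questions.

## 2 Preliminaries

A game on a set $N$ of $n$ agents is a function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *superadditive* if $v(A\cup B)\ge v(A)+v(B)$ for all disjoint $A,B$. Such games are monotone. A game is *simple* if its values are 0 and 1, and coalitions of value 1 are then *winning*. For a vector $x$ we write $x(C)=\sum_{i\in C}x_i$. For $x\in[0,1]^N$ we put $P_x(T)=\prod_{i\in T}x_i\prod_{i\notin T}(1-x_i)$.

**The core** The core consists of the vectors $p$ with $p(N)=v(N)$ and $p(C)\ge v(C)$ for all $C$. A game is *totally balanced* if its restriction to every set of agents has a non-empty core.

**The cost of stability** When $v(N)>0$, the *relative cost of stability* $\mathrm{RCoS}(v)$ is the minimum of $p(N)/v(N)$ subject to $p(C)\ge v(C)$ for all $C$. It equals 1 exactly when the core is non-empty. A *fractional packing* gives each non-empty coalition a weight $\lambda_C\ge0$, with $\sum_{C\ni i}\lambda_C\le1$ for every $i$. By linear programming duality,

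$$\mathrm{RCoS}(v)=\frac1{v(N)}\max_\lambda\sum_C\lambda_Cv(C).\tag{1}$$

**The Shapley value** The Shapley value $\phi(v)$ [13] is linear in $v$, distributes $v(N)$, and gives zero to agents that never affect a value. If $v(S)=\sum_{\emptyset\ne T\subseteq S}d_T$, then $\phi_i(v)=\sum_{T\ni i}d_T/|T|$. Owen [11] showed that $\phi_i(v)=\int_0^1\partial_if(t,\dots,t)\,dt$, where $f(x)=\sum_Tv(T)P_x(T)$.

**Definition 1 (The Reliability Extension [4]).** *Let $\mathbf r\in(0,1]^N$, and let the set $R$ of survivors contain each agent $i$ independently with probability $r_i$. The reliability extension of the base game $v$ is $v^{\mathbf r}(C)=E[v(R\cap C)]$.*

If $v$ is superadditive, so is $v^{\mathbf r}$. We write $\ell_i=-\ln(1-r_i)\in(0,\infty]$, so that all members of $C$ fail with probability $e^{-\ell(C)}$.

## 3 Superadditive Reliability Games

A group of unreliable agents can play the part of one reliable agent. The following parameter counts how many such groups are available.

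**Definition 2 (Effective Size).** *The effective size $m(\mathbf r)$ is the largest $m$ for which $N$ can be partitioned into $m$ non-empty groups, each of which has no survivor with probability at most $1/m$.*

**Theorem 1 (The Cost of Stability Under Failures).** *There are absolute constants $c_1,c_2>0$ such that for every $n$ and every $\mathbf r\in(0,1]^N$,*

$$c_1\sqrt{m(\mathbf r)}\le\sup_v\mathrm{RCoS}(v^{\mathbf r})\le c_2\sqrt{m(\mathbf r)},$$

*where $v$ ranges over the superadditive games on $N$ with $v(N)>0$.*

Suppose all agents have the same survival probability $r<1$, and let $\Lambda=n\ln\frac1{1-r}$. An integer $m\le n$ meets the condition of Definition 2 if $2m\ln m\le\Lambda$, and only if $m\ln m\le\Lambda$. The worst case therefore has order

$$\min\left\{\sqrt n,\ 1+\sqrt{\frac{\Lambda}{\ln(2+\Lambda)}}\right\}.$$

This is $\Theta(\sqrt n)$ when the failure probability is polynomially small, $\Theta(\sqrt{n/\log n})$ for fixed $r<1$, and $\Theta(1)$ when $rn=O(1)$.

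### 3.1 The upper bound

By (1), we must turn a fractional packing into a disjoint family of coalitions without losing too much value. The usual method samples coalitions so sparsely that they rarely overlap. We sample more densely and delete the overlaps. To a coalition, a deleted member looks like a failed one, so typical sets of survivors occur about as often as before. A game may place all its value on atypical sets, however. We pack those separately after the failures are known, using the fact that they seldom compete with each other.

Fix a superadditive $v$ and a fractional packing $\lambda$. Put

$$M=m(\mathbf r)+2,\qquad a_i=\min\{1,\ell_i/\ln M\}.$$

Then $a(N)<2M$. Otherwise we could greedily remove $M-1$ groups with $a$-weight in $[1,2)$ and leave a last group of weight at least 1. Each group would have $\ell$-weight at least $\ln M$, contradicting $M>m(\mathbf r)$.

Call $C$ *light* if $a(C)\le\sqrt M$. Since $\sum_C\lambda_Ca(C)\le a(N)$, the other coalitions have total weight at most $2\sqrt M$. By monotonicity,

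$$\sum_{C\text{ not light}}\lambda_Cv^{\mathbf r}(C)\le2\sqrt M\,v^{\mathbf r}(N).\tag{2}$$

For the rest of this subsection, $C$ and $C'$ range over light coalitions. As $M\ge3$, we have $r_i\le a_i\ln M$, so

$$E|R\cap C|\le s:=\sqrt M\ln M.$$

An *outcome* is a pair $(C,A)$ with $A\ne\emptyset$ and $\Pr(R\cap C=A)>0$. For a set $\mathcal F$ of outcomes, let

$$\mathrm{val}(\mathcal F)=\sum_{(C,A)\in\mathcal F}\lambda_C\Pr(R\cap C=A)\,v(A).$$

Given $\mathcal F$ and $R$, call $C$ *active* if $(C,R\cap C)\in\mathcal F$. A *rival* of $C$ is an active $C'\ne C$ with $R\cap C\cap C'\ne\emptyset$ and $|R\cap C'|\ge|R\cap C|$. Let $\Gamma_C$ be the total $\lambda$-weight of the rivals of $C$.

**Lemma 1 (Packing Survivors).** *Let $K\ge1$. If $E[\Gamma_C\mid R\cap C=A]\le K$ for every $(C,A)\in\mathcal F$, then $\mathrm{val}(\mathcal F)\le4K\,v^{\mathbf r}(N)$.*

*Proof.* Select each $C$ with probability $\lambda_C/(2K)$, independently of the others and of $R$. Keep a selected active coalition if none of its rivals is selected. The sets $R\cap C$ of the kept coalitions are pairwise disjoint, so their values sum to at most $v(R)$. A union bound gives

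$$v^{\mathbf r}(N)\ge\sum_C\frac{\lambda_C}{2K}\,E\left[\mathbf 1\{C\text{ active}\}\,v(R\cap C)\left(1-\frac{\Gamma_C}{2K}\right)\right].$$

Conditioning on $R\cap C$ shows that the right side is at least $\mathrm{val}(\mathcal F)/(4K)$. □

Our second experiment takes place before the failures. Let $\delta=1/(16\sqrt M)$, and sample each $C$ independently with probability $\delta\lambda_C$. The *hole* $H_C$ is the set of members of $C$ that lie in some other sampled coalition. It is independent of whether $C$ is sampled, and $\Pr(i\in H_C)\le\delta$ for each $i$. Call a set $H$ *small* if $a(H)\le1/8$. For $A\subseteq C$ define

$$D_C(A)=E\left[M^{a(H_C)}\,\mathbf 1\{H_C\text{ is small and }H_C\cap A=\emptyset\}\right].$$

**Lemma 2 (Holes Look Like Failures).** *The functions $D_C$ satisfy:*

1. $\sum_C\lambda_C\,E[v(R\cap C)\,D_C(R\cap C)]\le16\sqrt M\,v^{\mathbf r}(N)$.
2. $0\le D_C(A)-D_C(A\cup B)\le|B|M^{-3/8}/16$ *for all* $A,B\subseteq C$.
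3. $\Pr(D_C(R\cap C)<1/4)\le M^{-3/8}\ln M$.

*Proof.* Every member of a small set has $a_i<1$, and so fails with probability exactly $M^{-a_i}$. For a small $H\subseteq C$ this gives

$$v^{\mathbf r}(C\setminus H)=E[v(R\cap C)\mid R\cap H=\emptyset]=M^{a(H)}E[v(R\cap C)\mathbf 1\{R\cap H=\emptyset\}].$$

The sets $C\setminus H_C$ of the sampled coalitions are pairwise disjoint. Hence $v^{\mathbf r}(N)\ge\delta\sum_C\lambda_CE[v^{\mathbf r}(C\setminus H_C)]$. Discarding the holes that are not small proves part 1.

The difference in part 2 is non-negative and is at most $M^{1/8}\Pr(H_C\cap B\ne\emptyset)\le M^{1/8}\delta|B|$.

For part 3, write $D=D_C(R\cap C)$. Since $E[a(H_C)]\le\delta\sqrt M=1/16$, Markov's inequality gives

$$E[D]=\Pr(H_C\text{ is small})\ge1/2.$$

Let $H,H'$ be independent copies of $H_C$. When both are small, $R$ avoids their union with probability $M^{-a(H\cup H')}$. Therefore

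$$\mathrm{Var}(D)=E\left[\left(M^{a(H\cap H')}-1\right)\mathbf 1\{H,H'\text{ are small}\}\right]\le M^{1/8}\ln M\cdot E[a(H\cap H')].$$

The last expectation is at most $\delta^2a(C)\le M^{-1/2}/256$. Chebyshev's inequality bounds $\Pr(D<1/4)$ by $16\,\mathrm{Var}(D)$, which proves part 3. □

*Proof of the upper bound in Theorem 1.* We cover the outcomes by three classes. We repeatedly use the packing inequality

$$\sum_{C'}\lambda_{C'}|A\cap C'|\le|A|.\tag{3}$$

*Typical outcomes.* Let $\mathcal F_1$ consist of the outcomes with $D_C(A)\ge1/8$. Part 1 of Lemma 2 gives $\mathrm{val}(\mathcal F_1)\le128\sqrt M\,v^{\mathbf r}(N)$.

*Large outcomes.* Let $\mathcal F_2$ consist of the outcomes with $|A|\ge12s$. Condition on such an outcome, and let $k=|A|$. A rival $C'$ meets $A$, and satisfies

$$|A\cap C'|\ge k/2\quad\text{or}\quad|R\cap(C'\setminus C)|\ge k/2.$$

By (3), coalitions of the first kind have total weight at most 2, and coalitions meeting $A$ have total weight at most $k$. The second event is independent of the conditioning. By the Chernoff bound, its probability is at most $(2es/k)^{k/2}\le2^{-k/2}$. The expected weight of the rivals is thus at most $2+k2^{-k/2}\le3$. Lemma 1 gives $\mathrm{val}(\mathcal F_2)\le12\,v^{\mathbf r}(N)$.

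*The remaining outcomes.* Let $\mathcal F_3$ consist of the outcomes with $|A|<12s$ and $D_C(A)<1/8$, and condition on one of them. By (3), the coalitions $C'$ with $|A\cap C'|>M^{3/8}$ have total weight at most $12sM^{-3/8}$.

Suppose any other $C'$ is active. Then $D_{C'}(R\cap C')<1/8$, so part 2 of Lemma 2 implies

$$D_{C'}(R\cap(C'\setminus C))<1/4.$$

This event is independent of the conditioning. Since $D_{C'}$ is decreasing, part 3 bounds its probability by $M^{-3/8}\ln M$. The coalitions meeting $A$ have total weight at most $12s$, so the expected weight of the rivals is at most

$$12sM^{-3/8}(1+\ln M)\le24M^{1/8}\ln^2M.$$

Lemma 1 gives $\mathrm{val}(\mathcal F_3)\le96M^{1/8}\ln^2M\cdot v^{\mathbf r}(N)$.

Adding the three bounds to (2) and using (1),

$$\mathrm{RCoS}(v^{\mathbf r})\le130\sqrt M+96M^{1/8}\ln^2M+12=O\left(\sqrt{m(\mathbf r)}\right).\qquad\square$$

### 3.2 The lower bound

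The tight example without failures is a projective plane [2]. We replace each point by a block of agents whose survivors can almost always serve one coalition, and almost never two.

**Lemma 3 (Blocks of Capacity One).** *Let $m\ge3$ and $\ell(B)\ge360\ln m$. There is an upward closed family of non-empty subsets of $B$, called serving sets, with the following property. If $Q$ is the largest number of disjoint serving sets contained in $R$, then*

$$\Pr(Q=0)\le m^{-2}\qquad\text{and}\qquad E[Q\,\mathbf 1\{Q\ge2\}]\le2/m.$$

*Proof.* If some agent of $B$ never fails, fix one and let a set serve when it contains that agent. Otherwise split $B$ into $B_1=\{i\in B:\ell_i\ge3\}$ and $B_2=B\setminus B_1$. One part has $\ell$-weight at least $180\ln m$.

Suppose it is $B_1$. Let $S$ serve when $\ell(S\cap B_1)>\ell(B_1)/2$, so that $Q\le1$. Apply Markov's inequality to $e^{\ell(B_1\setminus R)/2}$, using $1+e^{-x/2}\le e^{x/8}$ for $x\ge3$:

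$$\Pr(Q=0)\le e^{-\ell(B_1)/4}\prod_{i\in B_1}\left(1+e^{-\ell_i/2}\right)\le e^{-\ell(B_1)/8}\le m^{-2}.$$

Suppose it is $B_2$. Its members have $r_i\ge0.3\,\ell_i$, so $X=|R\cap B_2|$ has mean $\mu\ge54\ln m$. Let $S$ serve when $|S\cap B_2|\ge2\mu/3$. By the Chernoff bound, each of the events $Q=0$ and $Q\ge2$ has probability at most $e^{-\mu/27}\le m^{-2}$. Also $Q\le3X/(2\mu)$, so $E[Q^2]\le\frac94(1+1/\mu)\le4$. The Cauchy–Schwarz inequality gives the second bound. □

*Proof of the lower bound in Theorem 1.* Since $\mathrm{RCoS}\ge1$, we may assume that $m=m(\mathbf r)$ is large. By Bertrand's postulate, there is a prime $k=\Omega(\sqrt m)$ with $360(k^2+k+1)\le m$. Take a projective plane of order $k$. Give each point $P$ its own block $B_P$, made of 360 of the groups in Definition 2. Apply Lemma 3 to each block, and call the resulting variable $Q_P$.

Call a coalition *complete* if there is a line such that the coalition contains a serving set for each point on it. Let $v(C)$ be the largest number of disjoint complete subsets of $C$. This game is superadditive.

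Any two lines meet. So in a family of at least two disjoint complete subsets of $R$, each member serves some point with $Q_P\ge2$. It follows that

$$v(R)\le1+\sum_PQ_P\mathbf 1\{Q_P\ge2\},$$

and hence $v^{\mathbf r}(N)\le3$.

For each line, the union of its blocks has value at least $1-(k+1)m^{-2}\ge1/2$ in $v^{\mathbf r}$. Each point lies on $k+1$ lines, so giving weight $1/(k+1)$ to these $k^2+k+1$ coalitions is a fractional packing. By (1), $\mathrm{RCoS}(v^{\mathbf r})\ge k/6$. □

## 4 Reliability Games With a Non-Empty Core

We now ask when no subsidy is needed, and no longer assume superadditivity. The *synergy* of disjoint coalitions $A,B$ is

$$\sigma(A,B)=v(A\cup B)-v(A)-v(B).$$

**Definition 3 (Pure Conflict).** *A pair $(A,B)$ of disjoint coalitions is a pure conflict if $\sigma(A,B)<0$, and $\sigma(A',B')=0$ for every other pair with $A'\subseteq A$ and $B'\subseteq B$.*

**Theorem 2 (Total Balancedness From Failures).** *For any game $v$, the following are equivalent.*

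1. *The game has no pure conflict.*
2. *Some $\mathbf r\in(0,1]^N$ makes $v^{\mathbf r}$ totally balanced.*
3. *There is $\epsilon>0$ such that, for all $\mathbf r\in(0,\epsilon]^N$, every subgame of $v^{\mathbf r}$ has its Shapley value in its core.*

*If $v$ is superadditive, the conclusion of part 3 holds whenever $\sum_ir_i/(1-r_i)\le1$.*

*Proof.* Part 3 implies part 2. If $(A,B)$ is a pure conflict, its synergy in $v^{\mathbf r}$ is $\sigma(A,B)\prod_{i\in A\cup B}r_i<0$. The subgame on $A\cup B$ then has an empty core, so part 2 implies part 1.

For the remaining claims, fix $C$ and write

$$v(T)=v(T\cap C)+v(T\setminus C)+\sigma_C(T),\qquad\sigma_C(T)=\sigma(T\cap C,T\setminus C).$$

In the extensions of the first two summands, the Shapley value pays $C$ a total of $v^{\mathbf r}(C)$ and 0, respectively. Owen's formula for the third gives

$$\sum_{i\in C}\phi_i(v^{\mathbf r})-v^{\mathbf r}(C)=\int_0^1\sum_T\sigma_C(T)P_{t\mathbf r}(T)\left[|T\cap C|-\sum_{i\in C\setminus T}\frac{tr_i}{1-tr_i}\right]\frac{dt}t.\tag{4}$$

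Only sets $T$ that meet $C$ contribute. If $v$ is superadditive and $\sum_ir_i/(1-r_i)\le1$, every term is non-negative.

Now suppose that there is no pure conflict and that all $r_i\le\epsilon\le1/(4n)$. For each contributing $T$, the bracket in (4) lies in $[1/2,n]$. Given $T$ with $\sigma_C(T)<0$, choose a minimal $T'\subseteq T$ with $\sigma_C(T')\ne0$. There is no pure conflict, so $\sigma_C(T')>0$. In particular $T'\ne T$, and $P_{t\mathbf r}(T)\le2\epsilon P_{t\mathbf r}(T')$. Each $T'$ is chosen at most $2^n$ times. For $\epsilon$ small enough in terms of $v$, the positive terms therefore outweigh the negative ones.

Both arguments also apply to every subgame. □

**Corollary 1.** *Suppose all agents survive with probability $r$. If $r\le1/(n+1)$, the extension of every superadditive game has a non-empty core. There is an absolute constant $c$ such that, if $r\ge c/n$, the extension of some superadditive game has an empty core.*

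*Proof.* The first claim follows from Theorem 2. For the second, $m(\mathbf r)$ tends to infinity with $rn$, so the lower bound in Theorem 1 eventually exceeds 1. □

### 4.1 Simple base games

For simple games we can also decide when the core of the whole game can be made non-empty, regardless of its subgames. A monotone simple game is a *parallel composition* if $N$ splits into two winning parts such that every minimal winning coalition lies inside one part.

**Theorem 3 (Stabilizable Simple Games).** *Let $v$ be a monotone simple game with $v(N)=1$. If $v$ is a parallel composition, the core of $v^{\mathbf r}$ is empty for every $\mathbf r\in(0,1]^N$. Otherwise there is $\mathbf r\in(0,1)^N$ for which the core of $v^{\mathbf r}$ contains the Shapley value.*

*Proof.* If the two parts of a parallel composition have values $x,y>0$ in $v^{\mathbf r}$, then $v^{\mathbf r}(N)=x+y-xy<x+y$. The core is therefore empty.

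Otherwise, let $U_0=\emptyset$, take any minimal winning coalition $A_1$, and put $U_1=A_1$. While possible, choose a minimal winning $A_{j+1}$ that meets $U_j$ without being contained in it, and put $U_{j+1}=U_j\cup A_{j+1}$. Since $v$ is not a parallel composition, the final set contains every minimal winning coalition. Let $w_i=(n+1)^j$ for $i\in U_j\setminus U_{j-1}$, and $w_i=1$ for all remaining agents. Set $r_i=\epsilon^{w_i}$.

By inclusion–exclusion, $v(S)=\sum_{T\subseteq S}d_T$. Here $d_T=0$ unless $T$ is a non-empty union of minimal winning coalitions, and $d_T=1$ when $T$ is itself minimal winning. Fix $C$, and say that a set *crosses* if it meets both $C$ and $N\setminus C$. Then

$$\sum_{i\in C}\phi_i(v^{\mathbf r})-v^{\mathbf r}(C)=\sum_{T\text{ crossing}}d_T\,\epsilon^{w(T)}\frac{|T\cap C|}{|T|}.$$

Let $T$ be a crossing set with $d_T\ne0$ that is not minimal winning. It suffices to find a crossing minimal winning coalition of smaller $w$-weight, since the sum is then non-negative for all small $\epsilon$.

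If $T$ contains a crossing minimal winning coalition, use that one. Otherwise $T$ contains a minimal winning coalition on each side. Let $j$ be the first index for which $U_j$ crosses. Then $A_j$ crosses and $U_{j-1}$ does not. Hence $T$ contains a non-crossing minimal winning coalition $B$ that is disjoint from $U_{j-1}$. Since $B\ne A_j$, minimality gives $B\not\subseteq A_j$. Thus $B$ has a member outside $U_j$, and

$$w(T)\ge(n+1)^{j+1}>w(A_j).\qquad\square$$

This accounts for the network example of [4]. Without its fifth link, that network is a parallel composition of two paths. The fifth link creates a path that uses both sides.

### 4.2 Team games with few agent types and rare failures

The results above use very unreliable agents. In large games with few agent types, a vanishing fraction of failures can be enough.

There are $d$ types. A coalition is described by a profile $x\in\mathbb Z_{\ge0}^d$, of size $|x|=\sum_tx_t$. A *team game* has a fixed finite set of non-zero profiles, called *teams*, which includes the unit vectors $e_t$. Each team $u$ has a worth $w(u)\ge0$, and $v(x)$ is the largest total worth of a partition of $x$ into teams.

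Let $b$ be a positive vector of type proportions. Linear programming duality gives prices $y\in\mathbb R^d$ with two properties. First, $y\cdot u\ge w(u)$ for all teams. Second, $b$ lies in the cone $\mathcal K$ generated by the *efficient* teams, those with $y\cdot u=w(u)$. We call $b$ *regular* if it is interior to $\mathcal K$. This holds outside finitely many hyperplanes.

For regular $b$, the efficient teams generate a lattice $L$ of finite index. Let $G=\mathbb Z^d/L$, and write $[x]$ for the class of $x$. We assume $|G|\ge2$. Define the *waste* of a profile and of a class by

$$g(x)=y\cdot x-v(x),\qquad\gamma(h)=\min\{g(x):[x]=h\}.$$

Let $\eta>0$ be the least value of $y\cdot u-w(u)$ over inefficient teams. Then $\gamma(0)=0$, and $\gamma(h)\ge\eta$ for $h\ne0$. The next fact is due to Gomory [9].

**Lemma 4.** *If $|x|$ is large enough and $x/|x|$ is close enough to $b$, then $g(x)=\gamma([x])$.*

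*Proof.* Write a point of $L\cap\mathcal K$ as a non-negative combination of efficient teams, and round the coefficients down. The remainder is one of finitely many points of $L$. So for some integer $c_0\ge0$, every point of $L\cap\mathcal K$ is an integer combination of efficient teams with coefficients at least $-c_0$.

For each class $h$, fix $x_h$ attaining $\gamma(h)$. Under the hypothesis, $x-x_{[x]}-c_0\sum_{u\text{ efficient}}u$ lies in $L\cap\mathcal K$. Hence $x-x_{[x]}$ splits into efficient teams, and $g(x)\le\gamma([x])$. The reverse inequality holds by definition. □

Averaging within types shows that a non-empty core contains a vector that pays equally within each type. Without failures, such a vector pays each efficient team at least its worth. It therefore pays a population $z\in\mathcal K$ at least $y\cdot z$. So a large population with proportions near $b$ has a non-empty core exactly when $[z]=0$, which is one class out of $|G|$.

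Failures randomize the class. The waste then becomes almost a fixed cost, which the agents can share. To measure how quickly this happens, expand $\gamma=\sum_\chi\hat\gamma(\chi)\chi$ in the characters of $G$. Write $\chi_t=\chi([e_t])$, and let

$$\kappa=\min\left\{\sum_tb_t(1-\mathrm{Re}\,\chi_t):\chi\ne1,\ \hat\gamma(\chi)\ne0\right\}>0.$$

**Theorem 4 (A Logarithmic Threshold).** *Fix a team game, a regular $b$ with $|G|\ge2$, and $\epsilon\in(0,1)$. Let $z=z(n)$ be populations of size $n$ with $z/n\to b$. Let every agent fail with probability $q=q(n)\le1/2$. The following hold for all large $n$.*

1. *Suppose that, for each efficient team $u$, the classes $[e_t]$ with $u_t>0$ generate $G$. If $qn\ge(1+\epsilon)\kappa^{-1}\ln n$, the reliability extension has a non-empty core.*
2. *If $qn\le(1-\epsilon)\kappa^{-1}\ln n$, the reliability extension has an empty core for some population obtained by adding at most $2|G|$ agents to $z$.*

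For example, take one type, with teams of size $k\ge2$ worth 1 and singletons worth 0. Then $G=\mathbb Z_k$, the generating condition holds, and the threshold is $\ln n/(1-\cos(2\pi/k))$ expected failures. The condition also holds when the efficient teams are pairs forming a connected non-bipartite graph on the types. There $G=\mathbb Z_2$, and the threshold is $\frac12\ln n$.

*Proof.* Constants may depend on the team game, $b$ and $\epsilon$. For a coalition $x$, let $X$ be its profile of survivors, and put $W(x)=E[g(X)]$. Its value in the extension is $(1-q)\,y\cdot x-W(x)$.

We always have $W(x)\ge E[\gamma([X])]$. If $x$ is within bounded distance of $z$, Lemma 4 and the Chernoff bound give equality up to an error $e^{-\Omega(n)}$. Also,

$$|E\chi([X])|=\prod_t\big(1-2q(1-q)(1-\mathrm{Re}\,\chi_t)\big)^{x_t/2}.\tag{5}$$

*Part 1.* Pay $(1-q)y_t-W(z)/n$ to each agent of type $t$. This is in the core provided that

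$$W(x)\ge\frac knW(z)\quad\text{for all }x\le z\text{ with }1\le k=|x|<n.\tag{6}$$

Let $\bar\gamma>0$ be the average of $\gamma$. For a sufficiently small fixed $\theta>0$, equation (5) and the bound on $qn$ give

$$E[\gamma([X])]=\bar\gamma+o(1/n)\quad\text{whenever }k\ge(1-\theta)n.$$

In particular, $W(z)=\bar\gamma+o(1/n)$. Since $k/n\le1-1/n$, this proves (6) for these coalitions.

Now let $k<(1-\theta)n$. Let $D$ be the largest team size, and put $U=\{t:x_t\ge k/(2dD)\}$.

Suppose the types in $U$ do not generate $G$. Then every efficient team has a member whose type is outside $U$. Counting the survivors left for inefficient teams gives

$$g(X)\ge\frac\eta D\left(|X|-D\sum_{t\notin U}X_t\right).$$

Thus $W(x)\ge\eta k/(4D)$, which implies (6).

Suppose instead that they generate $G$. By (5), there is a constant $c>0$ with $|E\chi([X])|\le e^{-cqk}$ for all $\chi\ne1$. Fourier inversion gives two bounds:

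$$W(x)\ge\bar\gamma-O(e^{-cqk}),\qquad W(x)\ge\eta\Pr([X]\ne0)\ge\frac\eta2(1-e^{-cqk}).$$

When $qk$ exceeds a suitable constant, the first is at least $(1-\theta/2)\bar\gamma$, which implies (6). Otherwise the second is $\Omega(qk)$, which implies (6) because $qn\to\infty$.

*Part 2.* Let $Y$ be the profile of failed agents in $z$, and put $\psi(h)=E[\gamma(h-[Y])]$. Apply (5) to a character attaining $\kappa$. Since $q\to0$,

$$\max\psi-\min\psi\ge|\hat\gamma(\chi)|e^{-(\kappa+o(1))qn}\ge n^{-1+\epsilon/2}.$$

If $z'$ adds at most $2|G|$ agents to $z$, then $W(z')=\psi([z'])+O(q)+e^{-\Omega(n)}$. The classes $[e_t]$ generate $G$. Adding agents one at a time, we can therefore reach a class minimizing $\psi$ and then a class maximizing it, using fewer than $|G|$ steps for each. Since $q=O(\ln n/n)$, some population $z^*$ on this path and some type $t$ satisfy

$$W(z^*)-W(z^*-e_t)=\Omega(n^{-1+\epsilon/2}).\tag{7}$$

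Suppose the core at $z^*$ is non-empty, and write a core vector with equal pay within types as $(1-q)y-\tau$. Then $\tau\cdot z^*=W(z^*)\ge0$, and $\tau\cdot x\le W(x)$ for all $x\le z^*$. In particular, $\tau\cdot u\le W(u)=O(q)$ for each efficient team.

For a fixed small $\alpha>0$, the vector $z^*/n+\alpha e_t$ is a non-negative combination of efficient teams with bounded coefficients. Hence

$$\alpha\tau_t\le\tau\cdot(z^*/n+\alpha e_t)\le O(q).$$

The constraint for $z^*-e_t$ now gives $W(z^*)-W(z^*-e_t)\le\tau_t\le O(q)$, contradicting (7). □

## 5 Conclusions and Related Work

We determined, up to a constant factor, the worst-case cost of stability of superadditive reliability games for all positive survival probabilities. We also identified the obstructions to total balancedness in general games and to a non-empty core in monotone simple games, and found a sharp threshold for a class of team games.

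The model, and the observation that failures can create a core, are due to Bachrach, Meir, Feldman and Tennenholtz [4]. Bachrach, Kash and Shah [3] proved that failures preserve convexity and total balancedness, including their approximate versions. Bachrach and Shah [6] observed in simulations that failures tend to stabilize weighted voting games, and Bachrach, Savani and Shah [5] studied max games. The closest result to Theorem 1 is the bound of Bachrach et al. [2] without failures, and we adapt their projective plane example.

Lemma 1 uses sampling with alteration, a standard method for packing problems [7]. The variance calculation in Lemma 2 is the second-moment method for likelihood ratios, familiar from the detection of planted sets [1]. The new step is to use this indistinguishability to pack coalitions, while treating separately the outcomes on which it fails.

The emptiness of the core caused by leftover agents is a classical problem for clubs and partitioning games [10, 12]. The usual remedy is an approximate core [14]. Theorem 4 obtains an exact core by combining Gomory's group relaxation [9] with Fourier analysis of random walks [8].

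Several questions are left open. We have not determined the best constants in Theorem 1, and its proof gives no efficient way to compute the stabilizing payments. Theorem 4 leaves open non-regular proportions, and team games that violate its generating condition. Finally, does every matching game on a general graph have a non-empty core once all survival probabilities are at most $1/2$?
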